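# Choosing clusters for Cluster BP: a constant versus linear hardness gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato's *Cluster BP* computes stationary points of a Kikuchi approximation by ordinary sum-product messages, provided that the clusters can be arranged in a *cluster graph*. How to construct such graphs efficiently was left open. We observe that this is easy once the clusters are given, and prove that choosing the clusters is intractable. For a set $\mathbf P$ of potential clusters on $n$ variables, let $w(\mathbf P)$ be the least $k$ such that some set of Kikuchi clusters for $\mathbf P$, each of size at most $k$, has a cluster graph. Deciding $w(\mathbf P)\le k$ takes polynomial time for $k\le3$ and is NP-complete for every fixed $k\ge4$. Moreover, for some constants $k_0$ and $\gamma>0$, it is NP-hard to distinguish $w(\mathbf P)\le k_0$ from $w(\mathbf P)>\gamma n$. This holds even if every potential has at most three variables and every variable occurs in boundedly many potentials. A gap of the same form holds for the $r$-acyclic width of graphs, for every fixed $r\ge3$.

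## 1 Introduction

This paper concerns the step that precedes a run of *Cluster BP*, namely the choice of the clusters and of the graph along which they exchange messages.

Loopy belief propagation computes stationary points of the Bethe approximation to the free energy. Generalized belief propagation does the same for Kikuchi approximations, at the price of more complicated messages [22]. Sato [20] showed that the simple messages suffice whenever the clusters have a *cluster graph*, in which the vertices and edges containing any one cluster form a tree. He pointed out that some cluster sets have no such graph, proposed modifying the clusters in that case, and left efficient construction as a research topic (his footnote 10).

A user starts with potentials and is free to choose the clusters. One cluster containing all $n$ variables always works, but its table has exponential size. The relevant quantity is therefore the smallest cluster size $w(\mathbf P)$ at which a Kikuchi approximation for the potential clusters $\mathbf P$ has a cluster graph.

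For junction trees the corresponding quantity is the treewidth plus one. Treewidth is NP-hard to compute [3]. However, an optimal junction tree can be found in linear time when the treewidth $k$ is fixed [4], and one of width $O(k\sqrt{\log k})$ can always be found in polynomial time [9]. One might hope for similar guarantees for cluster graphs, whose defining condition is local. We show that, unless P = NP, there are none.

- If the clusters are given, a cluster graph can be found, or shown not to exist, in polynomial time (Proposition 3.1).
- Deciding $w(\mathbf P)\le k$ takes polynomial time for $k\le3$ and is NP-complete for each fixed $k\ge4$ (Theorem 4.2).
- For some constants $k_0$ and $\gamma>0$, it is NP-hard to distinguish $w(\mathbf P)\le k_0$ from $w(\mathbf P)>\gamma n$. The linear lower bound persists if the tree condition may be given up for $\gamma n$ of the potential clusters (Theorem 5.1).

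The third statement is the main result. It implies that, unless P = NP, the single cluster of all variables has the best worst-case approximation ratio achievable in polynomial time, up to a constant factor.

We first fix definitions and treat given clusters. We then prove the threshold at four by an elementary reduction, and the gap by a reduction that uses free groups and high-dimensional expanders. Familiarity with tree-decompositions and fundamental groups is assumed.

## 2 Preliminaries

### 2.1 Clusters and cluster graphs

We follow the terminology of [20]. A *cluster* is a non-empty set of variables. A distribution is given as a product of potentials, and $\mathbf P$ is the set of their scopes, the *potential clusters*. The values of the potentials play no role below.

A set $\mathbf U$ of clusters is a *set of clusters for* $\mathbf P$ if every member of $\mathbf P$ has a smallest superset in $\mathbf U$. It is a set of *Kikuchi clusters* if it consists of all non-empty intersections of its maximal members. In that case it is a set of clusters for $\mathbf P$ as soon as each member of $\mathbf P$ has some superset in it. The approximation defined by $\mathbf U$ weights the free energy of a cluster $\alpha$ by its *overcounting number* $a_\alpha$. These numbers are uniquely determined by

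$$\sum_{\beta\in\mathbf U,\ \beta\supseteq\alpha}a_\beta=1\qquad(\alpha\in\mathbf U).\tag{1}$$

A *labeled graph* $\mathcal G$ is a finite simple graph whose vertices and edges are labeled by clusters, the label of each edge being included in the labels of both its ends. For any cluster $\alpha$, let $\mathcal G[\alpha]$ consist of the vertices and edges whose labels include $\alpha$. We abbreviate $\mathcal G[\{u,v\}]$ to $\mathcal G[uv]$, and similarly for other sizes. We say that $\mathcal G$ *respects* $\alpha$ if $\mathcal G[\alpha]$ is a non-empty tree.

A *cluster graph for* $\mathbf U$ is a labeled graph with labels in $\mathbf U$ such that each maximal member of $\mathbf U$ labels exactly one vertex and every member of $\mathbf U$ is respected. The last requirement is the *tree condition*. Define

$$w(\mathbf P)=\min_{\mathbf U}\ \max_{\alpha\in\mathbf U}|\alpha|,$$

where $\mathbf U$ ranges over the sets of Kikuchi clusters for $\mathbf P$ that have a cluster graph.

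Closing $\mathbf P$ under non-empty subsets does not change $w(\mathbf P)$. We call $\mathbf P$ a *2-complex* if it is so closed and its members have at most three variables. Its variables and two-element members form a graph, the *1-skeleton*.

**Proposition 2.1** *If $\mathbf U$ is any set of clusters for $\mathbf P$, then every cluster graph for $\mathbf U$ respects every member of $\mathbf P$.*

(Proof) A label includes $\alpha\in\mathbf P$ exactly when it includes the smallest superset of $\alpha$ in $\mathbf U$. Q.E.D.

Our lower bounds use only this property. They therefore also cover Sato's generalized approximations, in which $\mathbf U$ need not be closed under intersection.

### 2.2 Trees

A family of sets is *acyclic* if its members are the vertex labels, with repetitions allowed, of a tree in which the vertices containing any one variable form a subtree. Contracting edges whose ends have nested labels then leaves a junction tree on the maximal members.

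We use the following standard facts.

- The intersection graph of subtrees of a tree is chordal.
- If a graph has a tree-decomposition with bags of size at most $k$, then so does each of its minors. In particular, it has no $K_{k+1}$ minor.
- If such a graph has $\nu$ vertices, then after deleting at most $k$ of them, the rest can be split into two sets of size at most $2\nu/3$ with no edge between them [19].

## 3 Cluster graphs for given clusters

Let $\mathbf U$ be an arbitrary set of clusters. For $\alpha\in\mathbf U$, form the graph on the proper supersets of $\alpha$ in $\mathbf U$ in which two clusters are adjacent when one includes the other. Let $c_\alpha$ be its number of components, so that $c_\alpha=0$ exactly when $\alpha$ is maximal.

Sato proved that a cluster graph can exist only if $a_\alpha\le0$ for all non-maximal $\alpha$. The exact condition is the following.

**Proposition 3.1** *$\mathbf U$ has a cluster graph if and only if $a_\alpha=1-c_\alpha$ for all $\alpha\in\mathbf U$. Given $\mathbf U$ as a list, one can test this and construct the graph in polynomial time.*

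(Proof) Let $\mathcal G$ be a cluster graph for $\mathbf U$. The number of vertices labeled $\alpha$ minus the number of edges labeled $\alpha$ satisfies (1), so it equals $a_\alpha$. This is Proposition 3.1 of [20].

The rest of $\mathcal G[\alpha]$ is a forest, namely the union of the trees $\mathcal G[\beta]$ over the proper supersets $\beta\in\mathbf U$ of $\alpha$. The trees of comparable clusters meet. Conversely, if two of these trees share a vertex, its label includes both clusters. The forest thus has $c_\alpha$ components. Counting vertices minus edges in $\mathcal G[\alpha]$ gives $a_\alpha+c_\alpha=1$.

For the converse, build $\mathcal G$ with one vertex for each member of $\mathbf U$. Join each $\alpha$, by edges labeled $\alpha$, to one member of each of its $c_\alpha$ components. We show by downward induction that $\mathcal G[\alpha]$ is connected. Two comparable proper supersets $\beta\subset\beta'$ of $\alpha$ are joined inside $\mathcal G[\beta]\subseteq\mathcal G[\alpha]$, and $\alpha$ is adjacent to a member of each component, which proves the claim.

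The number of vertices minus the number of edges of $\mathcal G[\alpha]$ is $\sum_{\beta\supseteq\alpha}(1-c_\beta)$. Under the stated condition this equals 1 by (1), so $\mathcal G[\alpha]$ is a tree. All the steps take polynomial time. Q.E.D.

**Proposition 3.2** *Let $\mathbf B$ be a family of clusters. Suppose that, for every variable $z$, the members containing $z$ form an acyclic family. Then the set $\mathbf U$ of non-empty intersections of maximal members of $\mathbf B$ has a cluster graph.*

(Proof) Take a junction tree on the maximal members containing $z$, and label each edge by the intersection of its ends. This is a cluster graph for $\mathbf U_z=\{\alpha\in\mathbf U: z\in\alpha\}$. For $\alpha\in\mathbf U_z$, the numbers $a_\alpha$ and $c_\alpha$ are the same in $\mathbf U_z$ as in $\mathbf U$. Apply Proposition 3.1 first to each $\mathbf U_z$ and then to $\mathbf U$. Q.E.D.

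## 4 The threshold at four variables

The *link* $L_z$ of a variable $z$ in a 2-complex $\mathbf P$ is the graph with a vertex $u$ for each pair $\{z,u\}\in\mathbf P$ and an edge $uv$ for each triple $\{z,u,v\}\in\mathbf P$.

**Proposition 4.1** *Let $\mathcal G$ respect every member of a 2-complex $\mathbf P$ and have labels of size at most $k$. Join two vertices $u,v$ of $L_z$ whenever some label includes $\{z,u,v\}$. The resulting graph $L_z^+\supseteq L_z$ is chordal and has no $K_k$ minor.*

(Proof) It is the intersection graph of the subtrees $\mathcal G[zu]$ of the tree $\mathcal G[z]$. Each vertex of $\mathcal G[z]$ lies in at most $k-1$ of these subtrees. Q.E.D.

**Theorem 4.2** *Deciding $w(\mathbf P)\le k$ takes polynomial time for $k\le3$. For every fixed $k\ge4$ it is NP-complete, even for 2-complexes in which each variable occurs in a bounded number of members.*

(Proof) Let $k\le3$. Reject if a potential cluster has more than $k$ variables, and otherwise close $\mathbf P$ under subsets. Then $w(\mathbf P)\le k$ holds exactly when all links are forests. Necessity follows from Propositions 2.1 and 4.1, and sufficiency from Proposition 3.2 with $\mathbf B=\mathbf P$.

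Now fix $k\ge4$. The problem is in NP, since one can guess $\mathbf U$, which has $O(n^k)$ members, and apply Proposition 3.1.

We call Boolean variables *atoms*. Satisfiability is NP-complete for formulas in which each clause has two or three distinct atoms, each literal occurs at most twice, and two clauses share at most one atom. To see this, start from a formula with three distinct atoms per clause. Replace an atom with $m$ occurrences by $\max(m,3)$ copies, use a different copy for each occurrence, and tie the copies together by a cycle of implications.

*Construction.* Each atom and each clause becomes a variable of $\mathbf P$. An atom $x$ receives a 4-cycle of *corners* $y_1y_2y_3y_4$. The corners $y_1,y_3$ are the clauses containing the literal $x$, and $y_2,y_4$ are those containing $\neg x$. Fresh dummy variables fill any vacant places. We put the four triples $\{x,y_i,y_{i+1}\}$, with $i$ taken modulo 4, into $\mathbf P$.

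Let a clause $C$ have atoms $x_1,\dots,x_m$, indexed cyclically. Let $o_j$ be the corner opposite to $C$ on the 4-cycle of $x_j$. These $m$ cycles meet only in $C$, because no other clause shares two atoms with $C$. For each $j$, take a set $Q_{C,j}$ of $k-2$ fresh variables, and put into $\mathbf P$ all triples inside either of the $k$-sets

$$\{C,o_j\}\cup Q_{C,j},\qquad\{C,x_{j+1}\}\cup Q_{C,j}.\tag{2}$$

Finally close $\mathbf P$ under non-empty subsets. Each variable occurs in $O(k^2)$ members.

*From clusters to an assignment.* Let $\mathcal G$ respect all of $\mathbf P$ and have labels of size at most $k$. The 4-cycle of an atom $x$ has a chord in $L_x^+$. Make $x$ false if $y_1y_3$ is a chord. Otherwise $y_2y_4$ is a chord, and we make $x$ true.

Suppose that all literals of a clause $C$ are false. Then for each $j$ some label includes $\{x_j,C,o_j\}$, so $x_jo_j$ is an edge of $L_C^+$. In $L_C$, each $Q_{C,j}$ is a clique completely joined to $o_j$ and $x_{j+1}$. Going round the clause gives a path $x_2,o_2,\dots,x_1,o_1$ that avoids $Q_{C,1}$. Contracting this path to one edge produces $K_k$ on $Q_{C,1}\cup\{o_1,x_2\}$, contrary to Proposition 4.1.

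*From an assignment to clusters.* Given a satisfying assignment, let $\mathbf B$ consist of the sets (2) and two more sets for each atom $x$:

$$\{x,y_2,y_4,y_1\},\ \{x,y_2,y_4,y_3\}\quad\text{if $x$ is true},$$
$$\{x,y_1,y_3,y_2\},\ \{x,y_1,y_3,y_4\}\quad\text{if $x$ is false}.$$

Each member of $\mathbf P$ lies in one of these sets. It remains to check the hypothesis of Proposition 3.2.

Fix a variable $z$, take the members of $\mathbf B$ that contain it, and delete $z$ from them. Group them into *pieces* according to the atom, or the pair $(C,j)$, that produced them. A piece has at most two sets and is therefore acyclic. It suffices to list the pieces so that each shares at most one variable with the union of the earlier ones, since their junction trees can then be joined one at a time.

If $z\in Q_{C,j}$, there is only one piece. If $z$ is an atom or a dummy, list the piece of the atom first. Every other piece is a single set $\{C\}\cup Q_{C,j}$ and shares at most $C$ with the rest.

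Let $z$ be a clause $C$, and assume by cyclic symmetry that its first literal is true. The piece $A_j$ of the atom $x_j$ involves $x_j$ and the two corners next to $C$. It involves $o_j$ only if the $j$th literal is false. The piece $D_j$ of $(C,j)$ involves $o_j$, $x_{j+1}$ and $Q_{C,j}$. The order

$$D_1,A_2,D_2,\dots,A_m,D_m,A_1$$

has the required property, because $A_1$ does not involve $o_1$. The remaining pieces are single sets $\{C'\}\cup Q_{C',j}$ from other clauses, and we list them last. Q.E.D.

## 5 A constant versus linear gap

**Theorem 5.1** *There are constants $k_0$, $\Delta$ and $\gamma>0$ and a polynomial-time algorithm with the following properties. It turns a 3-CNF formula into a 2-complex $\mathbf P$ on $n$ variables, where $n$ is at least the length of the formula and each variable occurs in at most $\Delta$ members.*

(a) *If the formula is satisfiable, then $w(\mathbf P)\le k_0$.*

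(b) *If it is unsatisfiable, then every labeled graph that respects all but at most $\gamma n$ members of $\mathbf P$ has a label with more than $\gamma n$ variables. In particular, $w(\mathbf P)>\gamma n$.*

The proof rests on the fact that a labeled graph assigns an element of a free group to each loop of $\mathbf P$. A large label is forced if all loops in a subgraph of large treewidth receive the identity. A large label is also forced if many nearly disjoint loops receive non-trivial elements that are linked by commutation. We build $\mathbf P$ so that both situations can be avoided only when the formula is satisfiable.

### 5.1 Holonomy

Let $\mathcal G$ be a labeled graph that respects every member of a 2-complex $\mathbf P'$. Fix a maximal spanning forest of $\mathcal G$, orient the remaining edges, and let $F$ be the free group on these edges. Recording the non-forest edges that a walk traverses gives an element of $F$. Backtracking does not change this element.

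For each $\sigma\in\mathbf P'$, choose a vertex $r_\sigma$ of $\mathcal G[\sigma]$. For an edge $uv$ of the 1-skeleton, let $p_{uv}$ be the walk that runs from $r_u$ to $r_{uv}$ in the tree $\mathcal G[u]$, and then to $r_v$ in the tree $\mathcal G[v]$. Its element of $F$ is the *holonomy* $\operatorname{hol}(uv)$. We have $\operatorname{hol}(vu)=\operatorname{hol}(uv)^{-1}$, and we extend $\operatorname{hol}$ to walks by multiplication.

For $g\in F\setminus\{1\}$, let $\operatorname{supp}(g)$ be the non-empty set of generators in the cyclically reduced form of $g$. It is unchanged by conjugation and by taking non-zero powers. Commuting elements of a free group are powers of a common element. Hence, for $g,g'\ne1$,

$$g\text{ commutes with a conjugate of }g'\ \Longrightarrow\ \operatorname{supp}(g)=\operatorname{supp}(g').\tag{3}$$

**Proposition 5.2** *Suppose that the labels of $\mathcal G$ have size at most $k$.*

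(i) *A closed walk that is null-homotopic in the complex $\mathbf P'$ has holonomy 1.*

(ii) *If all closed walks in a subgraph $\Gamma$ of the 1-skeleton have holonomy 1, then $\Gamma$ has a tree-decomposition with bags of size at most $k$.*

(iii) *If a closed walk has holonomy $g\ne1$, then the label of every edge in $\operatorname{supp}(g)$ contains a variable of the walk.*

(Proof) (i) The graph $\mathcal G[uv]$ is connected and lies in both trees $\mathcal G[u]$ and $\mathcal G[v]$. So $\operatorname{hol}(uv)$ does not depend on the choice of $r_{uv}$. For a triple $\{u,v,z\}\in\mathbf P'$ we may use $r_{uvz}$ for all three pairs, and then the product around the triple telescopes to 1. Homotopies of walks are generated by backtracking and by moves across triples.

(ii) Consider the cover of $\mathcal G$ with vertices $(i,g)$, where $i$ is a vertex of $\mathcal G$ and $g\in F$, in which traversing an edge multiplies $g$ on the right by the element of that edge. This cover is a forest, since each of its components is the universal cover of a component of $\mathcal G$.

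By hypothesis, we can choose elements $g_v\in F$ with $g_v=g_u\operatorname{hol}(uv)$ for all edges $uv$ of $\Gamma$. Let $T_v$ be the lift of the tree $\mathcal G[v]$ through $(r_v,g_v)$. The lift of $p_{uv}$ that starts at $(r_u,g_u)$ ends at $(r_v,g_v)$, so $T_u$ and $T_v$ meet. A vertex $(i,g)$ lies in $T_v$ only if $v$ belongs to the label of $i$. The subtrees $T_v$ therefore define the required decomposition.

(iii) Every word representing $g$ contains each generator in $\operatorname{supp}(g)$. Such an edge is thus traversed by $p_{uv}$ for some step $uv$ of the walk, and so it lies in $\mathcal G[u]$ or $\mathcal G[v]$. Q.E.D.

### 5.2 Two ingredients

A *conflict system* has $N$ nodes, symbols $1,\dots,s$, and a symmetric relation of *conflict* between pairs $(u,a)$ and $(v,b)$, where $u\ne v$ are nodes and $a,b$ are symbols. An assignment $A$ of symbols to a set $S$ of nodes defines a *conflict graph* on $S$, in which $u$ and $v$ are adjacent if $(u,A(u))$ conflicts with $(v,A(v))$.

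**Proposition 5.3** *For each $\delta\in(0,1/3)$ there are constants $s,D$ and a polynomial-time reduction from 3-CNF formulas to conflict systems, in which $N$ is at least the length of the formula and each node has conflicts with at most $D$ others, such that the following hold.*

- *If the formula is satisfiable, some assignment to all nodes has no conflict.*
- *Otherwise, for every assignment to at least $3\delta N$ nodes, the conflict graph has a component with at least $\delta N$ nodes.*

(Proof) The PCP theorem, in the form given in [7], produces a regular graph of bounded degree with a binary constraint over a fixed alphabet on each edge. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least a fixed fraction $\eta>0$ of them. By taking disjoint copies, we may assume that the graph has at least as many vertices as the formula has symbols.

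Let $R_0$ be the random walk matrix of this graph. Let $R_1$ be that of an explicit regular expander of bounded degree on the same vertices, with non-trivial eigenvalues of modulus at most $\delta/4$. The matrix

$$R=\tfrac\delta8(R_0+I)+(1-\tfrac\delta4)R_1$$

is symmetric and stochastic, and it has norm at most $\delta/2$ on the vectors orthogonal to the constants.

Consider the following two-prover game. The verifier draws $u$ uniformly and $v$ from $R(u,\cdot)$, and asks one prover for the value of $u$ and the other for the value of $v$. It accepts if the answers satisfy all constraints between $u$ and $v$, and agree in case $u=v$. Suppose that the formula is unsatisfiable and that the two strategies differ on a fraction $\theta$ of the vertices. Then the rejection probability is at least $\frac\delta8((\eta-\theta)+\theta)=\delta\eta/8$.

By Raz's theorem [18], the value of the $\ell$-fold parallel repetition tends to zero at a rate that depends only on this gap and on the alphabet. Fix a constant $\ell$ for which the value is below $\delta^2/2$. The questions and answers of the repeated game are our nodes and symbols. Let $(u,a)$ conflict with $(v,b)$ if $u\ne v$, $R^{\otimes\ell}(u,v)>0$, and the verifier rejects these answers. The bound $D$ and the satisfiable case are immediate.

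In the unsatisfiable case, suppose that $|S|\ge3\delta N$ and that an assignment on $S$ has only components with fewer than $\delta N$ nodes. Group the components into two sets $S_1,S_2$, each of size at least $\delta N$. There is no conflict between these sets, so provers who follow the assignment win on all question pairs in $S_1\times S_2$.

Put $\mu=\sqrt{|S_1||S_2|}/N\ge\delta$. The matrix $R^{\otimes\ell}$ also has norm at most $\delta/2$ orthogonally to the constants. By the expander mixing inequality, the winning probability is at least $\mu^2-\delta\mu/2\ge\delta^2/2$, a contradiction. Q.E.D.

The second ingredient is a family of connected two-dimensional simplicial complexes $Y$, with an integer constant $K$, that has the following properties. Below, a *cochain* is a map $\varphi$ from oriented edges to a group such that $\varphi(vu)=\varphi(uv)^{-1}$.

- **(Y1)** Given $N$, one can construct in time polynomial in $N$ a member with $M$ triangles, where $N\le M\le KN$. Every edge lies in a triangle, and all vertex degrees are at most $K$.
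- **(Y2)** At least $|S|/K$ edges leave any set $S$ of at most half the vertices.
- **(Y3)** $H^1(Y;\mathbb R)=0$.
- **(Y4)** For every group, a cochain with non-trivial product around $m$ triangles can be changed on at most $Km$ edges so that the product around every triangle is trivial.

Such a family is given by the 2-skeleta of the complexes of Lubotzky, Samuels and Vishne [14], of a fixed dimension at least 3 over a fixed sufficiently large finite field. Properties (Y1) and (Y2) come from their construction, and (Y3) from Garland's vanishing theorem [11]. Property (Y4) is the case of 1-cochains in Theorem 1.1 of Dikstein and Dinur [6], which holds for all groups, abelian or not. That theorem weights the faces, but in bounded degree its weights are uniform up to constant factors.

Put $\varepsilon=1/(24K^4)$.

**Proposition 5.4** *Let $\varphi$ be a cochain on $Y$ with values in a free group. Let $Z$ be a set of at most $\varepsilon M$ triangles that contains all triangles with non-trivial product. Then the 1-skeleton of $Y$ has a subgraph $\Gamma$ such that:*

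- *$\Gamma$ uses no edge of a triangle in $Z$;*
- *all closed walks in $\Gamma$ have trivial product;*
- *every tree-decomposition of $\Gamma$ has a bag of size at least $\varepsilon M$.*

(Proof) Correct $\varphi$ by (Y4). The corrected cochain defines a homomorphism from $\pi_1(Y)$ to a free group. A non-trivial image would be free and would map onto $\mathbb Z$, contrary to (Y3). So the corrected cochain has trivial product around every closed walk.

Obtain $\Gamma$ by deleting the changed edges and the edges of the triangles in $Z$. The first two claims follow. If $Y$ has $\nu$ vertices, then $M\le K^2\nu$, so at most $(K+3)\varepsilon M\le\nu/(6K)$ edges are deleted.

Suppose that $\Gamma$ has a tree-decomposition with bags of size at most $k$. The smaller side $S$ of the separation in Section 2.2 satisfies $\nu/3-k\le|S|\le\nu/2$. Each edge of $Y$ leaving $S$ ends in the separator or has been deleted. By (Y2),

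$$\frac{\nu/3-k}{K}\le Kk+\frac{\nu}{6K}.$$

Hence $k\ge\nu/(12K^2)\ge\varepsilon M$. Q.E.D.

### 5.3 The reduction

Apply Proposition 5.3 with $\delta=\varepsilon/(6K)$, and take $Y$ from (Y1). Fix a map $\pi$ from the triangles of $Y$ to the nodes that is at most $K$-to-one. For each triangle $f$, fix a vertex $y_f$ of $f$ and a closed walk $\partial f$ that starts at $y_f$ and goes once around $f$.

We build a cell complex $W$, starting from the 1-skeleton of $Y$ without its triangles.

1. For each triangle $f$, attach loops $g_{f,1},\dots,g_{f,s}$ at $y_f$. Attach a disc along
$$g_{f,1}\cdots g_{f,s}\,(\partial f)^{-1}.\tag{4}$$
We say that this disc *belongs to* $f$.

2. For each unordered pair $\{(f,a),(f',a')\}$ such that $(\pi(f),a)$ conflicts with $(\pi(f'),a')$, add a new edge $t$ from $y_f$ to $y_{f'}$. Attach a disc along the commutator
$$[\,g_{f,a},\ t\,g_{f',a'}\,t^{-1}\,].\tag{5}$$
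This disc belongs to both $f$ and $f'$.

We regard each disc as containing its boundary. The discs cover $W$, each has boundedly many sides, and each point of $W$ lies in boundedly many of them.

Cone every disc from its center and subdivide barycentrically $L$ times, where $L\ge2$ is a constant chosen in Section 5.4. The result is a simplicial complex. Its vertices are our variables, and its simplices form $\mathbf P$. Each variable occurs in boundedly many members, and $N\le M\le n=O(N)$.

### 5.4 Satisfiable formulas

(Proof of Theorem 5.1(a)) Let $A$ be an assignment without conflict. Let $H$ be the graph formed by the edges of $Y$ and the edges $t$. It has bounded degree and may have loops or parallel edges. Give every edge length 1. Then every ball of radius less than $1/2$ in $H$ is a tree.

We define a continuous map $\Phi:W\to H$. It is the identity on $H$. It sends $g_{f,a}$ around $\partial f$ at constant speed if $a=A(\pi(f))$, and collapses $g_{f,a}$ to $y_f$ otherwise.

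The image of the boundary (4) goes around $\partial f$ and back. It factors through a null-homotopic loop in a 3-cycle. In the boundary (5), at least one of the two loops is collapsed, because $A$ has no conflict. Its image factors through a null-homotopic loop in the graph made of two disjoint 3-cycles joined by an edge. In both cases, the map from this model graph to $H$ does not increase distances.

At most $s+3$ different loops arise in the two model graphs. Fix, once and for all, an extension of each to the disc inside its model graph. This defines $\Phi$ on all of $W$.

Put $\rho=1/10$. The finitely many extensions are uniformly continuous. We can therefore choose $L$, depending only on $s$ and $\rho$, so that every simplex of $\mathbf P$ has an image of diameter at most $\rho$. In particular, $L$ does not depend on the formula or on $A$.

For a variable $v$, let $T_v$ be the closed ball of radius $\rho$ around $\Phi(v)$. Subdivide $H$, keeping its metric, so that it becomes simple, each $\Phi(v)$ is a vertex, and each $T_v$ is a subgraph. For each vertex $y$ of the subdivision, put

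$$\beta_y=\{v: y\in T_v\},$$

and let $\mathbf B$ be the family of non-empty sets $\beta_y$. We check three properties.

- *$\mathbf B$ covers $\mathbf P$.* If $v\in\sigma\in\mathbf P$, then $\sigma\subseteq\beta_{\Phi(v)}$.
- *The members containing $v$ form an acyclic family.* They are the labels of the vertices of the tree $T_v$. If $T_u$ meets $T_v$, then both lie in the ball of radius $3\rho$ around $\Phi(v)$. This ball is a tree, so $T_u\cap T_v$ is connected.
- *The members have bounded size.* A disc belonging to $f$ is mapped to within distance 3 of $y_f$. So each $v\in\beta_y$ lies in a disc belonging to a triangle $f$ with $y_f$ within distance 4 of $y$. There are boundedly many such discs, and each contains boundedly many variables.

Let $k_0$ be the bound in the last item. Proposition 3.2 gives $w(\mathbf P)\le k_0$. Q.E.D.

### 5.5 Unsatisfiable formulas

(Proof of Theorem 5.1(b)) Let $\mathcal G$ respect all but at most $\gamma n$ members of $\mathbf P$, and let $k\ge1$ be its largest label size. Call a disc *damaged* if it contains a simplex that is not respected. Call a triangle of $Y$ damaged if a damaged disc belongs to it. Each simplex lies in boundedly many discs and $n=O(M)$. So for a small enough constant $\gamma$, at most $\varepsilon M/2$ triangles are damaged.

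The undamaged discs form a 2-complex $\mathbf P'$ all of whose members are respected. We use the holonomy of Section 5.1 on $\mathbf P'$. By Proposition 5.2(i), the boundary of each undamaged disc has holonomy 1.

Call an undamaged triangle $f$ *active* if $\operatorname{hol}(g_{f,a})\ne1$ for some $a$. If $f$ is undamaged and not active, then (4) gives $\operatorname{hol}(\partial f)=1$.

*Case 1: at most $\varepsilon M/2$ triangles are active.* Let $Z$ consist of the damaged and the active triangles. For an oriented edge $e$ of $Y$, let $\varphi(e)$ be the holonomy of its subdivision if that lies in $\mathbf P'$, and 1 otherwise. Take the subgraph $\Gamma$ given by Proposition 5.4.

Each edge of $\Gamma$ lies in a triangle outside $Z$. So the subdivision of $\Gamma$ lies in $\mathbf P'$, apart from isolated vertices, and all its closed walks have holonomy 1. By Proposition 5.2(ii), it has a tree-decomposition with bags of size at most $k$. The same then holds for its minor $\Gamma$. Hence $k\ge\varepsilon M$.

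*Case 2: more than $\varepsilon M/2$ triangles are active.* Their images under $\pi$ form a set $S$ of at least $\varepsilon M/(2K)\ge3\delta N$ nodes. For each $u\in S$, choose an active triangle $f_u$ with $\pi(f_u)=u$ and a symbol $A(u)$ such that

$$h_u=\operatorname{hol}(g_{f_u,A(u)})\ne1.$$

By Proposition 5.3, the conflict graph of $A$ has a component $S'$ with at least $\delta N$ nodes.

Let $u,v\in S'$ be adjacent. The corresponding disc (5) belongs to $f_u$ and is therefore undamaged. Thus $h_u$ commutes with a conjugate of $h_v$. By (3) and the connectedness of $S'$, all the elements $h_u$ with $u\in S'$ have the same support.

Pick an edge of $\mathcal G$ in this support. By Proposition 5.2(iii), its label contains a variable from each loop $g_{f_u,A(u)}$ with $u\in S'$. These loops can meet only at their base points, and a vertex of $Y$ is the base point of at most $K^2$ of them. Hence $k\ge\delta N/K^2$.

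Since $N\le M$ and $n=O(N)$, both cases give $k>\gamma n$ when $\gamma$ is small enough. The bound on $w(\mathbf P)$ follows from Proposition 2.1. Q.E.D.

### 5.6 Consequences

**Corollary 5.5** *Assume P $\ne$ NP. No polynomial-time algorithm finds, for every 2-complex $\mathbf P$ with $w(\mathbf P)\le k_0$, a labeled graph that has labels of size at most $\gamma n$ and respects all but at most $\gamma n$ members of $\mathbf P$. No polynomial-time algorithm approximates $w(\mathbf P)$ within a factor $o(n)$.*

(Proof) Both conditions on the labeled graph can be checked in polynomial time. Running an algorithm of the first kind with a clock on the instances of Theorem 5.1, and checking its output, would decide satisfiability. An algorithm of the second kind would distinguish (a) from (b) for all long formulas. Q.E.D.

Abrishami and Knappe [1] consider *$r$-acyclic graph-decompositions* of a graph $G$. Such a decomposition assigns to each vertex $v$ a non-empty connected subgraph $H_v$ of some graph $H$. The subgraphs of adjacent vertices must meet, and every union of at most $r$ of them must be a forest. The bag of a vertex $y$ of $H$ is $\{v:y\in H_v\}$. Minimizing the largest bag defines the *$r$-acyclic width*, a local analogue of treewidth.

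**Corollary 5.6** *For every fixed $r\ge3$ there are constants $k_r$ and $\gamma_r>0$ for which the following is NP-hard: given a graph of bounded degree with $n$ vertices, distinguish whether it has an $r$-acyclic graph-decomposition with bags of size at most $k_r$, or none with bags of size at most $\gamma_rn$.*

(Proof) Carry out the reduction with $\rho=1/(5r)$, which changes only the constants, and output the 1-skeleton of $\mathbf P$. In the satisfiable case, a connected union of at most $r$ of the balls $T_v$ lies in a ball of radius $2r\rho<1/2$. So the balls form an $r$-acyclic decomposition with bounded bags.

Conversely, take any $r$-acyclic decomposition. Label each vertex and edge of $H$ by the set of those $v$ for which it lies in $H_v$, and discard everything with an empty label. For $\sigma\in\mathbf P$, the graphs $H_v$ with $v\in\sigma$ are pairwise intersecting subtrees of their union, which is a tree. By the Helly property, their intersection is a non-empty tree. So all of $\mathbf P$ is respected, and Theorem 5.1(b) applies. Q.E.D.

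## 6 Related work and discussion

The graph built in Proposition 3.1 is closely related to the pruned Hasse diagrams of McEliece and Yildirim [16] and of Pakzad and Anantharam [17]. When the clusters come from the cliques of a graph, Proposition 3.2 corresponds to the representation of locally chordal graphs by Gavril [12] and by Abrishami and Knappe [1], who also give efficient algorithms. Section 3 is a short version of these ideas in Sato's setting, and we claim little novelty for it.

Those algorithms arrange clusters that are already given. Methods that choose clusters, such as join-graph structuring [15] and region pursuit [21], are heuristic. We know of no earlier hardness result at fixed width, and of no comparable inapproximability result, for either $w(\mathbf P)$ or the $r$-acyclic width. For treewidth, the analogues of Theorems 4.2 and 5.1 are false unless P = NP, by Bodlaender's algorithm [4].

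Several ideas in Section 5 are borrowed. The passage between decompositions over graphs and tree-decompositions of covers is developed by Diestel, Jacobs, Knappe and Kurkofka [5]. Conflicts between local assignments are the device of Feige et al. [8]. That expansion of cochains forces maps to have large fibers is an idea of Gromov [13]. Freedman and Hastings [10] study complexes that cannot be mapped to graphs with small fibers even after deletions. Our contribution is the reduction, in particular the use of the relations (4) and (5) to make small labels depend on satisfiability.

Sato [20] suggests two repairs when a cluster graph does not exist: deleting an offending cluster, and shrinking an edge label. Each yields a labeled graph that no longer respects some cluster. Junction graphs [2] are also labeled graphs, required to respect only the single variables. Corollary 5.5 covers all of these. Unless P = NP, a polynomial-time method that keeps its labels sublinear must give up linearly many potential clusters on some inputs where labels of constant size could have respected them all.

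Our results have three limits. First, they concern which approximations can be run on a cluster graph, and they do not bound the numerical error for particular potentials. Second, the statements about generalized approximations use the fact that $\mathbf P$ contains the pairs inside its triples. If these pairs need not be respected, the ordinary factor graph is available. Third, the constant $k_0$ is large and has not been optimized. We do not know whether the linear gap already holds with $k_0=4$, or whether good approximation is possible for planar complexes.

## 7 Conclusion

The construction problem for cluster graphs has two parts. Arranging given clusters takes polynomial time. Choosing Kikuchi clusters that can be arranged is NP-complete at every fixed size from four onwards, and it is NP-hard even to distinguish whether constant size suffices or linear size is necessary. Unless P = NP, the algorithmic guarantees for finding small junction trees therefore do not extend to the cluster graphs on which Cluster BP computes Kikuchi approximations.
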